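# The price of waiting in incentive selection for crowdsourcing contests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the incentive selection problem of Truong et al., a requester with a budget $B$ and a deadline learns which of several crowdsourcing contests yields the most utility per unit cost. New contests may start only when all running ones have finished. It was left open how much is gained by dropping this rule when contests differ in duration. We answer this for worst-case regret. We assume known deterministic durations, independent user utilities with known ranges, and enough money and time to run every incentive twice. Let $R_s$ and $R_a$ be the minimax regrets with and without the rule, and let $\kappa$ be the ratio of the total noise of all incentives to that of the slowest ones. Up to a factor logarithmic in $\kappa$ and the number of incentives, we prove that $R_s\le B^{1/10}R_a^{9/10}$ and $R_s\le\kappa^{1/4}R_a$. The exponents in both bounds are optimal. In particular, we construct projects, with group sizes polynomial in $B$, in which overlapping contests achieve regret $\widetilde O(\sqrt B)$ while every policy that waits has worst-case regret $\widetilde\Omega(B^{11/20})$.

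**Keywords** Incentive · Crowdsourcing · Batched bandits · Asynchrony · Minimax lower bound

## 1 Introduction

A requester who runs a crowdsourcing project rarely knows in advance which incentive will work best. Truong et al. [1] formalise this as the *incentive selection problem* (ISP). Each incentive is a type of contest with a cost and a group size, and the requester maximises total utility under a financial budget $B$ and a deadline. They propose the algorithm HAIS. Provided that its auxiliary estimates are correct, they bound its regret by $O(\sqrt{B/c})$, where $c$ is the average cost.

Their model contains a waiting rule: nothing new may start until every running contest has ended. They point out that an individual task and a large contest can take very different amounts of time. Removing the rule is the first extension of the model that they propose, and they suggest that it could improve performance.

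The usual argument for asynchrony is that waiting leaves workers idle. It does not apply here, because any number of contests can run at once. Waiting only restricts the order in which information can be used, and this matters because of the group sizes. For the same money, a large contest can be slow but informative, while an individual task is fast but noisy. Long periods leave the noisy incentives too few rounds of feedback, and short periods exclude the large contests.

We determine the largest possible effect of this conflict on minimax regret. Throughout, durations are deterministic and known, user utilities are independent with known ranges, and the budgets suffice to run every incentive twice. Our contributions are:

1. We give explicit formulas for the minimax regrets $R_s$ (with waiting) and $R_a$ (without it). They are accurate up to factors that do not depend on the budget or the deadline (Theorem 1).
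2. We show that $R_s$ is at most $B^{1/10}R_a^{9/10}$ and at most $\kappa^{1/4}R_a$, where $\kappa$ is the noise spread defined in Section 3. We also show that doubling the deadline compensates for waiting. All three statements hold up to a factor logarithmic in $\kappa$ and the number of incentives (Theorem 2).
3. We show that these exponents are optimal. With $O(\log B)$ incentives and group sizes up to $B^{7/20}$, waiting can raise the regret from $\widetilde O(\sqrt B)$ to $\widetilde\Omega(B^{11/20})$ (Theorem 3). With two incentives of group sizes $1$ and $g$, it can raise the regret by a factor $\Theta(g^{1/4})$ (Theorem 4).

Section 2 reviews earlier work and Section 3 states the model. Section 4 presents an algorithm, Section 5 the regret bounds, and Section 6 the extremal projects. Section 7 concludes.

## 2 Related work

The ISP combines budgeted bandits [2, 3] with batched bandits. Perchet et al. [4] found the regret exponent $1/(2-2^{1-M})$ for two arms and $M$ batches; see also [5]. Gao et al. [6] extended it to many arms and adaptively chosen batch sizes. These are the closest results to ours. We borrow their principle that a batch may grow with the square root of the amount of earlier data. From [6] we also borrow the use of one reference instance perturbed at several scales.

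However, all arms in these works share the same rounds, so there is no waiting rule to remove. The same holds in later work on deadlines [7] and on externally imposed batches [8]. Moreover, the bounds in [6] lose a factor $M^2$ below and logarithms of the horizon above. Theorem 4 requires bounds with neither loss.

Bandits with delayed feedback [9], including arm-dependent delays [10, 11], do allow pulls to overlap. But they make one pull per time step, which ties spending to time. In the ISP, the rate of spending is a decision of the requester.

Kandasamy et al. [12] compare synchronous and asynchronous Thompson sampling with a fixed number of workers and random evaluation times. There, asynchrony helps by completing more evaluations. In our setting both kinds of policy can spend the whole budget, and we compare the best policies of each kind. We know of no earlier sharp comparison of this type.

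Finally, our algorithm spends in inverse proportion to estimated gaps. This idea is due to Abe and Long [13]. Our inductive comparison of estimated and true gaps is modelled on Simchi-Levi and Xu [14].

## 3 The incentive selection problem with durations

A *project* has $I\ge2$ incentives, a budget $B$ and an integer deadline $T$. Incentive $i$ has a cost $c_i>0$, a positive integer group size $g_i$, a positive integer duration $d_i$, and a range $\beta_i\in(0,1]$. The requester knows all of these.

An *instance* gives each incentive $i$ an unknown distribution, supported in some subinterval of $[0,1]$ of length $\beta_i$. Its mean $\delta_i$ is the *density* of the incentive. Let $X_{i,1},X_{i,2},\dots$ be draws from this distribution, independent across users and incentives. A contest of incentive $i$ recruits the next $g_i$ users, and user $u$ contributes utility $(c_i/g_i)X_{i,u}$.

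At each integer time $t\ge0$, a policy sees the individual results of all finished contests. It may then launch any number of new ones, possibly at random. A contest of incentive $i$ launched at time $t$ is paid for at $t$ and finishes at $t+d_i$. All contests must finish by $T$, and their total cost must not exceed $B$.

A policy is *synchronous* if it launches contests only when none is running. The contests launched together then form a *period*, whose length is their longest duration. Period lengths may differ and may be chosen adaptively, so this class includes the equal periods of [1].

Write $\delta^*=\max_i\delta_i$ and $\Delta_i=\delta^*-\delta_i$, and let $S_i$ be the total spent on incentive $i$. The *regret* is $B\delta^*$ minus the expected utility. The decision to launch a contest is independent of its own users, so the regret equals

$$
\mathbb E\Big[\sum_i\Delta_iS_i+\delta^*\Big(B-\sum_iS_i\Big)\Big].\tag{1}
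$$

Unlike the regret in [1], this also charges for unspent money, in line with the objective of the ISP. Let $R_a$ be the infimum over all policies of the worst-case regret over instances. Let $R_s$ be the same infimum over synchronous policies.

We use the notation

$$
C=\sum_ic_i,\qquad v_i=\frac{\beta_i^2c_i}{g_i},\qquad V(d)=\sum_{i:\,d_i\ge d}v_i,\qquad V=\sum_iv_i,\qquad \kappa=\frac{V}{V(d_{\max})}.
$$

We call $v_i$ the *noise* of incentive $i$, since spending $x$ on it gives an estimate of $\delta_i$ with variance at most $v_i/(4x)$. Note that $V\le C$. We call $\kappa$ the *noise spread*. Let $D$ be the number of distinct durations, and put

$$
H=\sum_i\frac{v_i}{V(d_i)},\qquad q=\log_2(2I),\qquad \lambda=\sqrt{qH}.
$$

Grouping the terms by duration and using $1-1/x\le\ln x$ gives $1\le H\le\min\{D,\,1+\ln\kappa\}$.

We assume throughout that $B\ge2C$ and $T\ge2d_{\max}$. We write $T'=T-d_{\max}$ for the last time at which every incentive can still be launched, and $h=T-2d_{\max}$.

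## 4 The TAIS algorithm

This section presents Timetabled Adaptive Incentive Selection (TAIS), which can run with or without waiting. We first introduce the quantities that govern the regret (Section 4.1), then timetables (Section 4.2), and then the steps of the algorithm (Section 4.3).

### 4.1 Measuring the difficulty of a project

A *chain* is a nonempty sequence $w=(w_1,\dots,w_k)$ with entries in $\{d_1,\dots,d_I\}$. Its total duration is $|w|=\sum_lw_l$. Its *value* is the weighted geometric mean

$$
\phi(w)=\Big(B^{2^k}\prod_{l=1}^kV(w_l)^{2^{l-1}}\Big)^{1/(2^{k+1}-1)}.\tag{2}
$$

The informal reason for this definition is as follows. To spend $x$ with regret $R$, the requester must know the densities to accuracy about $R/x$. For the incentives of duration at least $d$, this requires spending about $V(d)(x/R)^2$ on them, at least $d$ time units earlier. Start from $x=B$ at time $T'$ and apply this step with $d=w_k,\dots,w_1$. The resulting amount exceeds $R$ exactly when $\phi(w)>R$. Such an amount cannot safely be spent before time $d_{\max}$, so the chain must fit into $[d_{\max},T']$, which has length $h$.

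Without waiting, different chains can run side by side. With waiting, they must share one sequence of periods. A *schedule* is a possibly empty sequence $\ell$ of durations with $|\ell|\le h$. It *covers* $w$ if there are indices $p_1<\dots<p_k$ with $\ell_{p_l}\ge w_l$ for all $l$. Define

$$
\Lambda_a=\sup\{\phi(w):|w|>h\},\qquad
\Lambda_s=\min_{\ell}\ \sup\{\phi(w):\ell\text{ does not cover }w\}.\tag{3}
$$

For example, when $h=4$, the chains $(3,1)$ and $(2,2)$ each fit, but no schedule covers both.

Chains consisting only of $d_{\min}$ have value above $\sqrt{BV}$, and every chain has value at most $B^{2/3}V^{1/3}$. Hence

$$
\sqrt{BV}<\Lambda_a\le\Lambda_s<B.\tag{4}
$$

### 4.2 Timetables

A *timetable* is a set of *slots*, which are subintervals of $[d_{\max},T']$ with integer endpoints. It covers $w$ if it contains $k$ slots of lengths at least $w_1,\dots,w_k$, each ending no later than the next begins. Let $\Lambda$ be the supremum of the values of the chains that it does not cover. Always $\Lambda\ge\Lambda_a$.

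The timetable of all possible slots has $\Lambda=\Lambda_a$. Laying an optimal schedule end to end from time $d_{\max}$ gives a timetable with $\Lambda=\Lambda_s$ and no overlapping slots.

### 4.3 The steps of the algorithm

Given a timetable, choose $\rho\in[2^8\lambda\Lambda,\,2^9\lambda\Lambda)$ so that $\varepsilon_*=\rho/B$ is an integer power of two. If $\varepsilon_*\ge1$, even doing nothing has regret at most $\rho$, so assume $\varepsilon_*<1$. Put

$$
r_i=\frac{\rho\,v_i}{2HV(d_i)},\qquad \theta_i=\frac{2^{14}\lambda^2V(d_i)}{\rho}.
$$

Since $\Lambda^2\ge BV$, these satisfy

$$
\sum_ir_i=\frac\rho2,\qquad \frac{v_i}{r_i}=\frac{\theta_i}{2^{13}q},\qquad 4\theta_i\le\varepsilon_*.\tag{5}
$$

Let $p_i(t)$ be the latest start of a slot that has length at least $d_i$ and ends by time $t$. If there is no such slot, let $p_i(t)=0$. Define *tolerances* by setting $\varepsilon_t=1$ for $t<d_{\max}$. For $d_{\max}\le t\le T'$, let $\varepsilon_t$ be the smallest integer power of two such that

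$$
\varepsilon_t\ge\varepsilon_*\qquad\text{and}\qquad \varepsilon_t^2\ge\theta_i\,\varepsilon_{p_i(t)}\ \text{ for all }i.\tag{6}
$$

The tolerances are deterministic. They are nonincreasing by induction, because each $p_i$ is nondecreasing.

Let $\hat\delta_i(t)$ be the mean of the values of incentive $i$ seen by time $t$, and let $\hat\Delta_i(t)=\max_j\hat\delta_j(t)-\hat\delta_i(t)$. The algorithm keeps a spending target $a_i$ for each incentive. To *top up* incentive $i$ is to launch the fewest contests that bring its total spending to at least $a_i$.

**Algorithm 1** (TAIS)

1. *Sampling.* At time $0$, set $a_i=r_i$ and top up every incentive.
2. *Timetabled exploration.* At each time $t=d_{\max},\dots,T'-1$:
   - If $\varepsilon_t<\varepsilon_{t-1}$, *revise* every target to $a_i\leftarrow\max\{a_i,\ r_i/(\varepsilon_t+\hat\Delta_i(t))\}$.
   - Top up each incentive $i$ for which a slot of length at least $d_i$ starts at $t$.
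3. *Pure exploitation.* At time $T'$, launch an incentive with the highest estimate as many times as the residual budget allows.

If the slots do not overlap, TAIS is synchronous.

## 5 Regret bounds with and without waiting

**Theorem 1** *For every project with $B\ge2C$ and $T\ge2d_{\max}$,*

$$
\max\{C/6,\ 2^{-17}\Lambda_a\}\ \le\ R_a\ \le\ 2C+2^{13}\lambda\Lambda_a,
$$

$$
\max\{C/6,\ 2^{-17}D^{-4}\Lambda_s\}\ \le\ R_s\ \le\ 2C+2^{13}\lambda\Lambda_s .
$$

*TAIS achieves the upper bounds with the two timetables of Section 4.2.*

*Proof* Appendix A proves the lower bounds and Appendix B the upper bounds. □

**Theorem 2** *For every project with $B\ge2C$ and $T\ge2d_{\max}$,*

$$
R_s\le2^{31}\lambda\,\min\big\{B^{1/10}R_a^{9/10},\ \kappa^{1/4}R_a\big\}.
$$

*Moreover, as functions of the deadline, $R_s(2T)\le2^{31}\lambda\,R_a(T)$.*

*Proof* See Appendix C. □

**Remark 1** The first bound has a simple reading. If overlapping contests can keep the regret per unit of budget to $\epsilon$, then a policy that waits can keep it to $O(\lambda\epsilon^{9/10})$.

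**Remark 2** Fix the incentives and the deadline, and put $M=\lfloor T/d_{\max}\rfloor$. The least number of entries in a chain with $|w|>h$ is $M-1$. So, as $B\to\infty$, both $R_a$ and $R_s$ have order $B^{1/(2-2^{1-M})}$, the exponent known from [4, 6]. Hence, for fixed incentives and a fixed deadline, the conditional $O(\sqrt{B/c})$ bound of [1] cannot become a worst-case guarantee for any algorithm, even without the waiting rule.

## 6 Extremal projects

We now show that the exponents in Theorem 2 are optimal.

### 6.1 Knockout tournaments

In the first family, incentive $i$ has the size and duration of a knockout tournament with $i$ rounds, and all incentives cost the same.

**Theorem 3** *For an integer $n\ge1$, let*

$$
I=14n,\qquad c_i=\beta_i=1,\qquad g_i=2^i,\qquad d_i=i,\qquad B=2^{40n},\qquad T=45n .
$$

*Then, with absolute implied constants,*

$$
R_a=O\big(\sqrt{B\log B\,\log\log B}\big)\qquad\text{and}\qquad R_s=\Omega\big(B^{11/20}/\log^4B\big).
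$$

*Proof* Here $h=17n$ and $2^{-d}\le V(d)\le2^{1-d}$. For a chain $w$ with $k$ entries, put $W=\sum_l2^{l-1}w_l$. By (2),

$$
\log_2\phi(w)=20n+\frac{20n-W}{2^{k+1}-1}+\xi\qquad\text{for some }\xi\in[0,\tfrac12].\tag{7}
$$

If $|w|>17n$, then $W\ge2|w|-w_1>34n-14n=20n$. Hence $\Lambda_a\le\sqrt{2B}$.

Now consider any schedule. If it has no entry equal to $14n$, it does not cover the chain $(14n)$. By (7), this chain has value at least $2^{22n}$.

Otherwise, let $x$ and $y$ be the total durations before and after that entry, so that $x+y\le3n$. Of any two entries of the schedule, either the first precedes the long entry or the second follows it. So the chain $(x+1,y+1)$ is not covered. This chain has $W\le6n+3$, and so its value is at least $2^{22n-1}$.

Thus $\Lambda_s\ge B^{11/20}/2$. Theorem 1 gives the result, since $C=D=14n$ and $\lambda^2\le14n\log_2(28n)$. □

Since $B^{1/10}(\sqrt B)^{9/10}=B^{11/20}$, no bound $R_s\le B^{\alpha}R_a^{1-\alpha}$ with $\alpha<1/10$ holds in general. This remains true if factors polylogarithmic in $B$, $I$ and $\kappa$ are allowed.

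### 6.2 One individual task and one contest

The second family mixes individual and group incentives, as envisaged in [1].

**Theorem 4** *Consider two incentives with $c_i=\beta_i=1$, $(g_1,d_1)=(1,1)$ and $(g_2,d_2)=(g,2)$, so that $\kappa=g+1$. Let $k\ge2$ be an integer with $2^k\ge\log_2\kappa$, and let $T=2k+2$. For all $B$ sufficiently large in terms of $g$ and $k$,*

$$
R_s/R_a=\Theta(g^{1/4}),
$$

*with absolute implied constants.*

*Proof* Here $h=2k-2$. Let $\phi_m=V(B/V)^{2^m/(2^{m+1}-1)}$ be the value of the chain of $m$ ones. This decreases with $m$, and every chain with $m$ entries has value in $[\phi_m/\kappa,\phi_m]$. Take $B\ge4$ so large that $\phi_{k-1}\ge\kappa\phi_k$ and $\phi_k\ge\kappa\phi_{k+1}$.

The schedule of $k-1$ twos does not cover the chain of $k$ ones. Every other schedule fails to cover the chain of $k-1$ twos. Hence $\Lambda_s\ge\phi_k$.

A chain with $|w|>h$ has at least $k$ entries. If it has more, its value is at most $\phi_k/\kappa$. If it has exactly $k$, at most one of them is a one. The twos then have total weight in (2) at least

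$$
\frac{2^{k-1}-1}{2^{k+1}-1}\ge\frac14-2^{-k}.
$$

Since $\kappa^{2^{-k}}\le2$, it follows that $\Lambda_a\le2\kappa^{-1/4}\phi_k$.

Finally, $D=2$, $\lambda\le2$ and $C=2\le\Lambda_a$. Theorem 1 therefore bounds the ratio from below, and Theorem 2 bounds it from above. □

### 6.3 Implications for requesters

The constants above are not optimised, so the guidance they give is qualitative. First, overlapping contests offer little worst-case gain when the slowest incentives account for a constant share of the noise. Second, the gain can be large when the slow contests have much larger groups for the same cost. Third, a requester who can double the deadline loses at most a factor $O(\lambda)$ by keeping the waiting rule.

## 7 Conclusions and future work

For known durations and ranges, we determined the optimal exponents for the gain in minimax regret from removing the waiting rule in the ISP. Up to a factor $O(\lambda)$, the gain is at most $(B/R_a)^{1/10}$ and at most $\kappa^{1/4}$, and neither exponent can be lowered. The cause is combinatorial: overlapping contests need only leave room for each important chain separately, whereas a sequence of periods must cover them all.

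Several questions remain. We have not determined the best possible factors in place of $\lambda$ and $D^4$ in Theorem 1, or the smallest extension of the deadline that compensates for waiting. Random durations, unknown ranges, and dependence between the users of a contest are outside our analysis.

## Appendix A: Proof of the lower bounds in Theorem 1

Fix a policy, and let $R$ be its worst-case regret.

### A.1 The cost of trying every incentive

Consider first the instance in which all values are $0$. For a fixed random seed, let $t_i\le\infty$ be the first time at which incentive $i$ is launched. Now change the values of one incentive $j$ to $1$. The run is unchanged up to and including the launches at time $t_j$. Hence

$$
B-S_j\ge\sum_{i\ne j}c_i\mathbf 1\{t_i\le t_j\},
$$

which also holds if $t_j=\infty$, because $B\ge C$. The regret in the changed instance is $\mathbb E[B-S_j]$. Averaging over the seed, and over $j$ with weights $c_j/C$, gives

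$$
R\ge\frac1C\sum_{i<j}c_ic_j\ge\frac{C-c_{\max}}2 .
$$

Next, give a most expensive incentive the constant value $0$ or the constant value $1$, and give all others the constant value $1/2$. The probability $p$ that it is ever launched is the same in both instances. So $R\ge\max\{pc_{\max}/2,\ (1-p)B/2\}\ge c_{\max}/4$. Together, these bounds give

$$
V\le C\le6R.\tag{8}
$$

### A.2 Spending must be preceded by information

If $R>B/64$, the remaining lower bounds follow from (4). So assume $R\le B/64$, and put $\gamma=8R/B\le1/8$.

Choose an incentive $s$ of duration $d_{\max}$. In the *reference instance*, $\delta_s=1/2+\gamma$ and all other densities are $1/2$. Each $X_{i,u}$ equals $\delta_i\pm\beta_i/4$ with equal probabilities. Write $P$ for probability in this instance.

Let $\tau(x)$ be the first time at which the total cost of the contests launched so far exceeds $x$, or $\infty$ if there is none. By (1), $R\ge\gamma\,\mathbb E[B-S_s]$. Markov's inequality gives $P(S_s\le B/2)\le1/4$. All contests of $s$ are launched by time $T'$, so

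$$
P\big(\tau(B/2)\le T'\big)\ge3/4.\tag{9}
$$

**Lemma 1** *Let $0<\eta\le1$, $K=2^{10}/\eta^2$ and $x\ge KR$. Let $d$ be one of the durations, and put $x'=V(d)\,(x/(KR))^2$. With $P$-probability at least $1-\eta$, either $\tau(x)=\infty$, or some contest of duration at least $d$ starts no earlier than $\tau(x')$ and finishes by $\tau(x)$.*

*Proof* We may assume $x<B$. Put $\Delta=KR/(8x)$, so that $2\gamma\le\Delta\le1/8$.

Fix an incentive $j$, and let $m=\lfloor\beta_j^2/(32\Delta^2)\rfloor$. Let $F_j$ be the event that $\tau(x)<\infty$ and at most $m$ values of $j$ have been seen by time $\tau(x)$. Let $F^-$ be the part of $F_j$ on which at least $x/2$ has been spent on $j$ up to and including that time. Let $F^+=F_j\setminus F^-$. On $F^+$, at least $x/2$ has been spent on other incentives.

Both events are determined by the seed, the values of the other incentives, and $X_{j,1},\dots,X_{j,m}$. Indeed, these suffice to simulate the policy until it either passes spending $x$ or would see a further value of $j$.

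Define instances $P^\pm$ by moving $\delta_j$ by $\pm\Delta$, as follows. If $m=0$, translate the distribution of $j$. Its support stays in $[0,1]$, and the probabilities of $F^\pm$ do not change. If $m\ge1$, give the larger of its two values probability $1/2\pm2\Delta/\beta_j$. On the first $m$ values, the likelihood ratio $dP/dP^\pm$ then has second moment under $P^\pm$ equal to

$$
\big(1-16\Delta^2/\beta_j^2\big)^{-m}\le\big(1-1/(2m)\big)^{-m}\le2 .
$$

In either case, the Cauchy–Schwarz inequality gives $P(F^\pm)^2\le2P^\pm(F^\pm)$.

Under $P^-$, incentive $j$ has gap at least $\Delta-\gamma\ge\Delta/2$. Under $P^+$, every other incentive has gap at least $\Delta/2$. By (1),

$$
P^\pm(F^\pm)\le\frac{4R}{\Delta x}=\frac{\eta^2}{32}.
$$

Hence $P(F_j)\le\eta/2$ for every $j$. By Markov's inequality, with probability at least $1-\eta$,

$$
\sum_{j:\,d_j\ge d}v_j\mathbf 1_{F_j}<V(d)/2 .
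$$

Suppose that this holds and that $\tau(x)<\infty$. Whenever $F_j$ fails, the contests of $j$ finished by $\tau(x)$ cost more than $v_j/(32\Delta^2)$ in total. So the contests of duration at least $d$ finished by $\tau(x)$ cost more than $V(d)/(64\Delta^2)=x'$. The last of them to be launched starts no earlier than $\tau(x')$. □

### A.3 Valuable chains must be run

We treat two cases together:

- $N=1$, and $\mathcal W$ consists of a single chain with value at least $2^{17}R$.
- $N=D$, and $\mathcal W$ consists of all chains with value at least $2^{17}D^4R$.

**Lemma 2** *With $P$-probability at least $1/4$, we have $\tau(B/2)\le T'$, and the following holds for all $w\in\mathcal W$ simultaneously. The run contains contests of durations at least $w_1,\dots,w_k$, each finishing no later than the next starts, and all lying in $[d_{\max},\tau(B/2)]$.*

*Proof* Extend each chain in $\mathcal W$ by an initial entry $w_0=d_{\max}$. The extended chains have at most $N^l$ distinct suffixes with $l$ entries. For $l\ge0$, put

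$$
\eta_l=\tfrac12(2N)^{-(l+1)},\qquad K_l=2^{10}/\eta_l^2=2^{12}(2N)^{2l+2}.
$$

Give the empty suffix the threshold $x(\emptyset)=B/2$. If $(d,u)$ is a suffix and $u$ has $l$ entries, put

$$
x(d,u)=V(d)\big(x(u)/(K_lR)\big)^2 .
$$

For each such suffix with $x(u)\ge K_lR$, apply Lemma 1 with $\eta_l$, $x(u)$ and $d$. The failure probabilities sum to at most $\sum_lN^{l+1}\eta_l=1/2$. By (9), with probability at least $1/4$ none of these applications fails and $\tau(B/2)\le T'$.

Fix $w=(w_1,\dots,w_k)\in\mathcal W$. Let $x_l$ be the threshold of its suffix with $l$ entries, and put $y_l=x_l/(K_lR)$. We claim that $y_0,\dots,y_k\ge1$. For $1\le l\le k$,

$$
y_l=\frac{V(w_{k+1-l})}{K_lR}\,y_{l-1}^2,\qquad\text{and therefore}\qquad
y_k=\frac{(\phi(w)/R)^{2^{k+1}-1}}{2^{2^k}\prod_{l=0}^kK_l^{2^{k-l}}}.
$$

Both $\sum_{l=0}^k2^{k-l}$ and $\sum_{l=0}^kl\,2^{k-l}$ are at most $2^{k+1}-1$. So the denominator is at most $(2^{17}N^4)^{2^{k+1}-1}$, which gives $y_k\ge1$. By (8), $y_l\le y_{l-1}^2$, and the claim follows.

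Thus Lemma 1 was applied at every step of the extended chain. Starting from $\tau(x_0)<\infty$, it gives, for $l=0,\dots,k$ in turn, a contest of duration at least $w_{k-l}$ inside $[\tau(x_{l+1}),\tau(x_l)]$. The earliest of these has duration $d_{\max}$, so the other $k$ lie in $[d_{\max},\tau(B/2)]$. □

For $N=1$, Lemma 2 shows that every chain with value at least $2^{17}R$ has $|w|\le h$. Hence $\Lambda_a\le2^{17}R$.

Now suppose that the policy is synchronous. Take $N=D$ and fix a run as in Lemma 2. Let $\ell$ list the lengths of the periods that start in $[d_{\max},\tau(B/2))$. Since $\tau(B/2)$ is a launch time, all these periods end by then, so $|\ell|\le h$. The contests that realise a chain start at different times and thus belong to different periods. Hence $\ell$ covers every chain in $\mathcal W$, and $\Lambda_s\le2^{17}D^4R$. □

## Appendix B: Proof of the upper bounds in Theorem 1

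We show that, for any timetable, TAIS respects the budget and has regret at most $2C+9\rho\le2C+2^{13}\lambda\Lambda$.

**Lemma 3** *The final tolerance is $\varepsilon_{T'}=\varepsilon_*$.*

*Proof* Suppose that $t\ge d_{\max}$ and $\varepsilon_t>\varepsilon_*$. Then $\varepsilon_t/2$ violates the second condition in (6), so $\varepsilon_t^2<4\theta_i\varepsilon_{p_i(t)}$ for some $i$. Since $4\theta_i\le\varepsilon_*$, this also gives $\varepsilon_{p_i(t)}>\varepsilon_*$.

If the lemma fails, we can iterate this step from $t_0=T'$. We obtain incentives $i_1,\dots,i_k$ and strictly decreasing times $t_l=p_{i_l}(t_{l-1})$, ending with $t_k=0$.

The chain $w=(d_{i_k},\dots,d_{i_1})$ is not covered. Otherwise, by induction on $l$, the slot assigned to $d_{i_l}$ would end by $t_{l-1}$ and so start by $t_l$. For $l=k$ this is impossible, as no slot starts at time $0$. Hence $\phi(w)\le\Lambda$.

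Combining the inequalities along the chain, and using $\varepsilon_0=1$, gives

$$
\Big(\frac\rho B\Big)^{2^k}<\prod_{l=1}^k(4\theta_{i_l})^{2^{k-l}}
=\Big(\frac{2^{16}\lambda^2}{\rho}\Big)^{2^k-1}\frac{\phi(w)^{2^{k+1}-1}}{B^{2^k}} .
$$

This implies $\rho<2^8\lambda\Lambda$, contrary to the choice of $\rho$. □

For $d_{\max}\le t\le T'$, define

$$
Z_t=\max_i\big(|\hat\delta_i(t)-\delta_i|-\Delta_i/4\big)^+ .
$$

The highest estimate lies within $Z_t$ of $\delta^*$. Therefore

$$
\tfrac34\Delta_i-2Z_t\ \le\ \hat\Delta_i(t)\ \le\ \tfrac54\Delta_i+2Z_t.\tag{10}
$$

To bound $Z_t$, we use Hoeffding's inequality [15] in maximal form. If $\bar X_{i,n}$ is the mean of the first $n$ values of incentive $i$, then for $n_0\ge1$ and $u>0$,

$$
\Pr\Big(\sup_{n\ge n_0}|\bar X_{i,n}-\delta_i|>u\Big)\le2\exp(-2n_0u^2/\beta_i^2).\tag{11}
$$

This form holds because the sample means are a reverse martingale, so Doob's inequality can replace Markov's in the usual exponential-moment proof. Below, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

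**Lemma 4** *For $d_{\max}\le t\le T'$, we have $\|Z_t\|_q\le\varepsilon_t$.*

*Proof* We use induction on $t$. Fix $i$, and put $\varepsilon'=\varepsilon_{p_i(t)}$ and $z=\varepsilon'+\Delta_i$.

If $\varepsilon'=1$, put $Z'=0$. Otherwise, the targets were revised at the first time $t'\le p_i(t)<t$ with $\varepsilon_{t'}=\varepsilon'$, and we put $Z'=Z_{t'}$. In both cases $\|Z'\|_q\le\varepsilon'$.

By (10), the target of $i$ at time $p_i(t)$ was at least $r_i/(2(z+Z'))$. Incentive $i$ was topped up at that time, and those contests have finished by $t$. Hence $|\hat\delta_i(t)-\delta_i|\le Q(z+Z')$, where

$$
Q(y)=\sup\big\{|\bar X_{i,n}-\delta_i|:\ nc_i/g_i\ge r_i/(2y)\big\}.
$$

The function $Q$ is nondecreasing. For fixed $y$, (5) and (11) give

$$
\Pr\big(Q(y)>u\sqrt{\theta_iy}\big)\le2\exp(-2^{13}qu^2).
$$

Integrating this tail shows that the $4q$-th moment of $Q(y)/\sqrt{\theta_iy}$ is at most

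$$
2\,\Gamma(2q+1)\,(2^{13}q)^{-2q}\le2\cdot2^{-24q},
$$

where we used $\Gamma(x+1)\le x^x$ for $x\ge1$. As $q\ge2$, it follows that $\|Q(y)\|_{4q}\le\sqrt{\theta_iy}/50$.

To handle the random argument of $Q$, put

$$
G=\sup_{k=0,1,\dots}\frac{Q(2^{k+1}z)}{2^{3k/4}\sqrt{\theta_iz}},\qquad\text{so that}\qquad
\|G\|_{4q}\le\frac{\sqrt2}{50}\sum_{k\ge0}2^{-k/4}<\frac15 .
$$

For every $y\ge z$, we have $Q(y)\le G\sqrt{\theta_i}\,z^{-1/4}y^{3/4}$. Consequently,

$$
\begin{aligned}
|\hat\delta_i(t)-\delta_i|
&\le G\sqrt{\theta_i\Delta_i}+G\sqrt{\theta_i\varepsilon'}\,\big(1+(Z'/\varepsilon')^{3/4}\big)\\
&\le\Delta_i/4+\varepsilon_t\big(G^2+G+G\,(Z'/\varepsilon')^{3/4}\big).
\end{aligned}
$$

The second line uses $G\sqrt{\theta_i\Delta_i}\le\Delta_i/4+G^2\theta_i$, together with $\theta_i\le\varepsilon_t$ and (6).

Hölder's inequality, which needs no independence, gives

$$
\|G\,(Z'/\varepsilon')^{3/4}\|_q\le\|G\|_{4q}\,\|Z'/\varepsilon'\|_q^{3/4}\le1/5 .
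$$

So the $i$-th term in the definition of $Z_t$ has $q$-norm at most $(1/25+2/5)\varepsilon_t<\varepsilon_t/2$. Taking the maximum over $i$ costs a factor of at most $I^{1/q}\le2$. □

We can now bound the regret. Let $a_i$ denote the final target of incentive $i$. Before time $T'$, at most $a_i+c_i$ is spent on it, and $a_i\le r_i/\varepsilon_*$. By (5), the total is at most $B/2+C\le B$, so TAIS respects the budget.

At a revision time $t$, consider the ratio $\Delta_i/(\varepsilon_t+\hat\Delta_i(t))$. It never exceeds $\Delta_i/\varepsilon_t$. By (10), it is at most $4$ unless both $\varepsilon_t<\Delta_i/4$ and $Z_t>\Delta_i/4$. By Lemma 4, the latter event has probability at most $(4\varepsilon_t/\Delta_i)^2$. The tolerances at revision times are distinct powers of two, so

$$
\mathbb E\Big[\frac{\Delta_ia_i}{r_i}\Big]\le4+\sum_{\substack{\text{revision times }t\\ \varepsilon_t<\Delta_i/4}}\frac{16\,\varepsilon_t}{\Delta_i}\le12 .
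$$

The first two steps of TAIS therefore contribute at most $6\rho+C$ to (1).

The incentive chosen at time $T'$ has estimated gap zero, so by (10) its true gap is at most $8Z_{T'}/3$. By Lemmas 3 and 4, pure exploitation contributes at most $8B\varepsilon_*/3=8\rho/3$. Less than $c_{\max}\le C$ is left unspent. The regret is thus at most $2C+9\rho$. □

## Appendix C: Proof of Theorem 2

We prove that

$$
\Lambda_s\le B^{1/10}\Lambda_a^{9/10},\qquad \Lambda_s\le\kappa^{1/4}\Lambda_a,\qquad \Lambda_s(2T)\le\Lambda_a(T).\tag{12}
$$

The theorem then follows from Theorem 1, using $C\le6R_a$, $\Lambda_a\le2^{17}R_a$ and $R_a\le B$.

**A sequence covering all valuable chains.** Fix $\sigma$ with $\sqrt{BV}<\sigma<B$, and put

$$
A=\ln\frac B\sigma,\qquad b(d)=\ln\frac{\sigma^2}{BV(d)},\qquad b_0=b(d_{\min}).
$$

Then $A>0$, and $b$ is nondecreasing with $b\ge b_0>0$. Definition (2) becomes

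$$
(2^{k+1}-1)\ln\frac{\phi(w)}\sigma=A-\sum_{l=1}^k2^{l-1}b(w_l).\tag{13}
$$

Let $n\ge0$ be the largest integer with $(2^n-1)b_0<A$. For $1\le m\le n$, let $f_m$ be the largest duration satisfying

$$
(2^{m-1}-1)\,b_0+2^{m-1}b(f_m)<A.\tag{14}
$$

It exists because $d_{\min}$ qualifies. The sequence $f=(f_1,\dots,f_n)$ is nonincreasing.

If $\phi(w)>\sigma$, then (13) shows that $w$ has at most $n$ entries and that $w_m\le f_m$ for each of them. So $f$ covers every such chain, and

$$
|f|\le h\quad\Longrightarrow\quad\Lambda_s\le\sigma.\tag{15}
$$

For the first two inequalities in (12), take any $\sigma\in(\sqrt{BV},\Lambda_s)$. By (15), $|f|>h$. Hence $n\ge1$ and $\Lambda_a\ge\phi(f)$.

**The first inequality.** We claim that $\Lambda_a\ge\sigma e^{-A/9}$.

If $b_0\le2A/9$, then (4) gives $\Lambda_a\ge\sqrt{BV}=\sigma e^{-b_0/2}\ge\sigma e^{-A/9}$.

If $b_0>2A/9$, then $7b_0>A$, so $n\le2$. When $n=1$, (13) and (14) give $\phi(f)>\sigma$. When $n=2$, (14) gives $b(f_1)<A$ and $2b(f_2)<A-b_0<7A/9$. Then

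$$
7\ln\frac{\phi(f)}\sigma=A-b(f_1)-2b(f_2)>-\frac{7A}9 .
$$

This proves the claim, which rearranges to $\sigma\le B^{1/10}\Lambda_a^{9/10}$. Let $\sigma\uparrow\Lambda_s$.

**The second inequality.** By (13) and (14), the chain $(d_{\min},\dots,d_{\min},f_n)$ with $n$ entries has value above $\sigma$. Replace its first $n-1$ entries by $f_1,\dots,f_{n-1}$. Each affected factor $V(\cdot)$ in (2) is divided by at most $\kappa$. These factors have total weight $(2^{n-1}-1)/(2^{n+1}-1)<1/4$. Hence $\Lambda_a\ge\phi(f)\ge\kappa^{-1/4}\sigma$. Let $\sigma\uparrow\Lambda_s$.

**The third inequality.** Take instead $\sigma=\Lambda_a(T)$, which (4) permits. Let $f'=(f_2,f_4,\dots)$. By (14),

$$
\sum_l2^{l-1}b(f_{2l})\le A\sum_{1\le l\le n/2}2^{-l}<A .
$$

So $f'$ is either empty or has value above $\Lambda_a(T)$. In both cases $|f'|\le h$. Since $f$ is nonincreasing,

$$
|f|\le d_{\max}+2|f'|\le d_{\max}+2h\le2T-2d_{\max}.
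$$

Applying (15) with deadline $2T$ gives $\Lambda_s(2T)\le\sigma$. □

## References

1. Truong NV-Q, Dinh LC, Stein S, Tran-Thanh L, Jennings NR (2023) Efficient and adaptive incentive selection for crowdsourcing contests. Applied Intelligence 53
2. Tran-Thanh L, Chapman A, Munoz de Cote E, Rogers A, Jennings NR (2010) Epsilon-first policies for budget-limited multi-armed bandits. In: AAAI, pp 1211–1216
3. Badanidiyuru A, Kleinberg R, Slivkins A (2018) Bandits with knapsacks. J ACM 65(3):1–55
4. Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. Ann Stat 44(2):660–681
5. Cesa-Bianchi N, Dekel O, Shamir O (2013) Online learning with switching costs and other adaptive adversaries. In: NIPS
6. Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. In: NeurIPS, pp 503–513
7. Thananjeyan B, Kandasamy K, Stoica I, Jordan MI, Goldberg K, Gonzalez JE (2021) PAC best arm identification under a deadline. arXiv:2106.03221
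8. Qiao M, Wu K (2026) Adversarially batched online learning. arXiv:2611.17500
9. Joulani P, György A, Szepesvári C (2013) Online learning under delayed feedback. In: ICML
10. Manegueu AG, Vernade C, Carpentier A, Valko M (2020) Stochastic bandits with arm-dependent delays. In: ICML. arXiv:2006.10459
11. Lancewicki T, Segal S, Koren T, Mansour Y (2021) Stochastic multi-armed bandits with unrestricted delay distributions. In: ICML. arXiv:2106.02436
12. Kandasamy K, Krishnamurthy A, Schneider J, Póczos B (2017) Asynchronous parallel Bayesian optimisation via Thompson sampling. arXiv:1705.09236
13. Abe N, Long PM (1999) Associative reinforcement learning using linear probabilistic concepts. In: ICML
14. Simchi-Levi D, Xu Y (2022) Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. Math Oper Res 47(3)
15. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58(301):13–30
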